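\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\hb}{\widehat{\beta}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}

\begin{document}
\title{Sharp De-biased Inference for Compositional Regression with an Arbitrary Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for the effects of bacterial taxa are often built from a de-biased Lasso under linear constraints. With $n$ samples, $p$ taxa and $s$ nonzero coefficients, the remainder of this estimator is known to be $O(s\log p/\sqrt n)$ under five conditions on the constraints and the design. This paper removes all five and reduces the remainder. For any fixed design and any constraints, an estimator is formed from the difference of two tilted penalized least squares criteria. Its Gaussian part has variance at most that of least squares in the worst submodel of size $k$. On that scale its remainder is of order $s\{\log(e+p/s^2)/k\}^{1/2}$. A lower bound shows that this order, logarithm included, cannot be improved over the class of all designs. For random covariates with two moments and a small-ball property, the intervals remain valid with symmetric errors of finite variance and $n_0$ adversarially altered responses, provided that $s\log(e+p/n)+n_0=o(\sqrt n)$. The estimator requires a search over subsets. A polynomial-time alternative is also given, in which the eigenvalue conditions are replaced by a bound on the variance inflation factors of the active taxa.
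\end{abstract}

\noindent{\bf Keywords:} Approximate equivariance; Confidence interval; High dimension; Linear constraints; Log-contrast model; Minimax lower bound.

\section{Introduction}

Sequencing studies of the microbiome report the proportions of many taxa in a modest number of samples. Because only ratios of proportions are informative, a regression on the log-proportions is fitted with coefficients that sum to zero (Aitchison and Bacon-Shone, 1984; Lin et al., 2014), and further constraints arise when taxa are grouped by phylum or genus. Such covariates can be badly behaved. Related taxa may be nearly proportional, and rare taxa produce heavy tails on the log scale. It is therefore useful to know which properties of the design are really needed for inference on a single taxon.

Shi, Zhang and Li (2016), referred to below as SZL, extended the de-biased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) to models with linear constraints. Their Theorem 1 gives
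\begin{equation}\label{eq:szl}
\sqrt n(\hb^u-\beta)=B+\Delta,\qquad \|\Delta\|_\infty=O_P(\sigma s\log p/\sqrt n),
\end{equation}
where $B$ is Gaussian given the design. It assumes two conditions on the constraint matrix, a covariance whose nonzero eigenvalues are bounded above and below, sub-Gaussian covariates, and a restricted isometry inequality. Lu, Shi and Li (2019) treated generalized linear models in a similar way.

Most later work concerns the model without constraints. For Gaussian designs with an unknown, well-conditioned covariance, Cai and Guo (2017) showed that the optimal interval length is of order $n^{-1/2}+s\log p/n$ when $s\lesssim n/\log p$ and $s\le p^{\gamma}$ with $\gamma<1/2$. Xie and Huang (2026) studied general loadings in that setting and found rates governed by the $s^2\log p$ largest loadings. Larger $s$ is possible if the covariance is known or has a sparse inverse (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Voltarelli and Oliveira (2026) allow heavy tails, but they keep a restricted eigenvalue condition, need more than four moments of the covariates, and lose a power of $n$ in the sparsity.

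Less is known for an arbitrary design. The general bounds of Cai and Low (2004) and the simultaneous intervals of Berk et al.\ (2013) can exceed the least squares length by a factor $\{s\log(ep/s)\}^{1/2}$. Meinshausen (2015) gives conservative intervals without design conditions. Juditsky and Nemirovski (2026) obtain risk bounds by numerical optimization, without rates or a limiting distribution.

This paper establishes an expansion of the form \eqref{eq:szl} for every design and every constraint matrix. Let $\sigma^2v_j(k)/n$ be the largest variance of the least squares estimate of $\beta_j$ among submodels of size $k$. For $k\ge16s^2$, the proposed estimator satisfies
\begin{equation}\label{eq:intro}
\Var(B_j)\le\sigma^2v_j(k),\qquad
\Delta_j=O_P\left(\sigma s\sqrt{\frac{v_j(k)\log(e+p/s^2)}{k}}\right),
\end{equation}
and there are designs on which no estimator has a remainder of smaller order. For random designs, the requirement $s\log p=o(\sqrt n)$ becomes $s\log(e+p/n)=o(\sqrt n)$, with no eigenvalue bounds and no moments beyond the second. In particular, $s=o(\sqrt n)$ suffices when $p=O(n)$. Symmetric errors with only a finite variance, and $o(\sqrt n)$ arbitrary outliers in the response, do not change this requirement.

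The estimator has two steps. The first selects control variables from the design alone. It is related to double selection (Belloni, Chernozhukov and Hansen, 2014), and its analysis is an energy increment argument of the type used by Frieze and Kannan (1999). The second step, which is the main contribution, estimates the remaining bias by a statistic that is nearly equivariant under all sparse shifts. For an orthogonal design it is a thresholded sum, similar to the estimator with which Collier, Comminges and Tsybakov (2017) obtained the factor $\log(1+p/s^2)$ in the sequence model.

Section \ref{sec:model} describes the model, and Section \ref{sec:est} constructs the estimator. Section \ref{sec:dist} derives its distribution and the confidence intervals. Section \ref{sec:convex} gives a procedure based on convex programs. Section \ref{sec:eval} contains the lower bound and a comparison with the estimator of SZL. Proofs are in the Appendix.

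\section{Regression Models and Submodels for Compositional Data}\label{sec:model}

\subsection{Linear model with constraints}
The model is that of SZL,
\begin{equation}\label{eq:model}
Y=Z\beta+\epsilon,\qquad C^\top\beta=0,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
where $Z$ is $n\times p$ and $C$ is a $p\times r$ matrix with orthonormal columns. The case $r=0$ is allowed. Write
$$L=\{h:C^\top h=0\},\qquad \Pi=I_p-CC^\top,\qquad \tZ=Z\Pi .$$
The design is fixed unless stated otherwise.

In the log-contrast model, $C=1_p/\sqrt p$. In the subcompositional model, the coefficients sum to zero within each group of taxa. In both, adding a constant to the entries of one row within one group does not change $\tZ$. Every real matrix $Z$ is therefore equivalent to a matrix of log-proportions.

\subsection{Submodel variances}\label{sec:sub}
A \emph{system of submodels} is a family of subspaces $L_T\subset L$, indexed by the subsets $T$ of a set of $q$ elements. It is required that $L_T\subset L_{T'}$ for $T\subset T'$, that $\dim L_T\le|T|$, and that the largest member is $L$. Let
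$$\size(h)=\min\{|T|:h\in L_T\}.$$
This function is subadditive and is unchanged when $h$ is multiplied by a nonzero scalar. Three systems are used.
\begin{itemize}
\item \emph{Standard system:} $q=p$ and $L_T=\{h\in L:h_l=0\text{ for }l\notin T\}$.
\item \emph{Projected system:} $q=p$ and $L_T=\mathrm{span}\{\Pi e_l:l\in T\}$.
\item \emph{Reference system:} $I$ is a set of $q=p-r$ coordinates that determine every $h\in L$, and $L_T=\{h\in L:h_l=0\text{ for }l\in I\setminus T\}$ for $T\subset I$. In the log-contrast model this amounts to choosing a reference taxon.
\end{itemize}
In each system $\size(\beta)\le\|\beta\|_0$, with equality in the standard system. Define
$$V_j(T)=\inf\{v\ge0: nh_j^2\le v\|Zh\|_2^2\text{ for all }h\in L_T\},\qquad v_j(k)=\max_{|T|\le k}V_j(T).$$
If $V_j(T)<\infty$, there is a unique $w\in ZL_T$ such that
\begin{equation}\label{eq:ls}
w^\top Zh=\sqrt n\,h_j\quad\text{for all }h\in L_T,
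\end{equation}
and $\|w\|_2^2=V_j(T)$. It is called the least squares weight of $T$, since $w^\top Y/\sqrt n$ is the least squares estimate of $\beta_j$ in $L_T$. Finiteness of $v_j(k)$ means only that $\beta_j$ is identifiable in each submodel of size $k$. Because least squares is minimax within a submodel, no estimator has maximum mean squared error below $\sigma^2v_j(s)/n$ over vectors of size at most $s$.

\section{Tilted Penalized Estimation}\label{sec:est}

Fix a system of submodels, a positive multiple $k$ of $8$, and $\lambda>0$. The following algorithm is applied to each coordinate $j$ with $v_j(k)<\infty$.

\begin{algorithm}[De-biasing by two tilted fits]\label{alg:tilt}\rm\
\begin{enumerate}
\item Set $\delta_j=2\sqrt{\{v_j(k)-v_j(k/2)\}/k}$. Let $t_j$ be the smallest maximizer of $v_j(t)-\delta_j^2t$ over the integers in $[k/2,k]$.
\item Choose $T_j$ with $|T_j|\le t_j$ and $V_j(T_j)=v_j(t_j)$, and let $w_j$ be its least squares weight. Set $\phi_j(b)=(\sqrt n\,b_j-w_j^\top Zb)/\delta_j$, or $\phi_j=0$ if $\delta_j=0$.
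\item Define $\psi_j=(F_j^+-F_j^-)/(2\lambda)$, where
\begin{equation}\label{eq:F}
F_j^\pm(y)=\min_{b\in L,\ \size(b)\le k/8}\left\{\tfrac12\|y-Zb\|_2^2+2\lambda^2\size(b)\pm\lambda\phi_j(b)\right\}.
\end{equation}
\item Return $\hb^u_j=\{w_j^\top Y+\delta_j\psi_j(Y)\}/\sqrt n$.
\end{enumerate}
\end{algorithm}

Steps 1 and 2 do not involve $Y$. They find a submodel whose variance grows slowly when variables are added. The next lemma shows that omitted variables then cause little bias.

\begin{lemma}\label{lem:bias}
The weight satisfies $v_j(k/2)\le\|w_j\|_2^2\le v_j(k)$. For every $h\in L$ with $\size(h)\le k/4$,
$$|\sqrt n\,h_j-w_j^\top Zh|\le\delta_j\sqrt{\size(h)}\,\|Zh\|_2 .$$
\end{lemma}

Step 3 estimates $\phi_j(\beta)$ from the two optimal values, and no estimate of $\beta$ is substituted into $\phi_j$. Shifting the response by $Zb$ changes the penalty in \eqref{eq:F} by at most $2\lambda^2\size(b)$, however large the entries of $b$ are. To state the consequence, let $P_T$ be the orthogonal projection onto $ZL_T$, and for an integer $m\ge1$ put
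$$G_m=\{y\in\R^n:\|P_Ty\|_2^2\le\lambda^2\max(|T|,m)\text{ for all }T\}.$$

\begin{lemma}\label{lem:equi}
Suppose that $s+m\le k/8$, and let $M_j^\pm(y)=\frac12\|y\|_2^2-F_j^\pm(y)$.
\begin{enumerate}
\item The functions $M_j^\pm$ are convex and have a subgradient of norm at most $2\lambda\sqrt m$ at each point of $G_m$. The function $\psi_j$ is odd, and it is $2\sqrt m$-Lipschitz on $G_m$.
\item For all $y\in G_m$ and all $b\in L$ with $\size(b)\le s$,
$$|\psi_j(y+Zb)-\psi_j(y)-\phi_j(b)|\le2\lambda s .$$
\end{enumerate}
\end{lemma}

The fits to pure noise may use up to $m$ variables, and $m$ may be far larger than $s$. By symmetry these variables contribute no bias, only a fluctuation of order $\sqrt m$. This permits $m\approx s^2$, and hence a penalty of order $\log(ep/s^2)$ per variable in place of $\log p$.

\section{The Distribution of the De-biased Estimator}\label{sec:dist}

\subsection{Fixed designs and inference}
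If $k\ge2q$, then $\delta_j=0$ and Algorithm \ref{alg:tilt} returns the constrained least squares estimate, which has no remainder. It is therefore assumed in this subsection that $k<2q$. The following theorem is the main result.

\begin{theorem}\label{th:main}
Consider model \eqref{eq:model} with any $Z$ and any $C$. Let $s,m\ge1$ be integers with $\size(\beta)\le s$ and $s+m\le k/8$. Take $\lambda=c\sigma\sqrt{\log(eq/m)}$ with $c\ge4$. Let $J$ be any set of coordinates with $v_j(k)<\infty$. Then, for $j\in J$,
$$\sqrt n(\hb_j^u-\beta_j)=B_j+\Delta_j,\qquad B_j=w_j^\top\epsilon,$$
where $(B_j)_{j\in J}$ is a centered Gaussian vector and $v_j(k/2)\le\Var(B_j)/\sigma^2\le v_j(k)$. For every $x>0$, with probability at least $1-2|J|e^{-x}-q^{2-c^2/4}$, all $j\in J$ satisfy
$$|\Delta_j|\le4\sigma\sqrt{\frac{v_j(k)-v_j(k/2)}{k}}\left\{cs\sqrt{\log(eq/m)}+\sqrt{2mx}\right\}.$$
\end{theorem}

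Balancing the two terms gives the rate and the confidence intervals.

\begin{corollary}\label{cor:ci}
Consider the setting of Theorem \ref{th:main}.
\begin{enumerate}
\item Let $16s^2\le k$, $1\le x\le3\log q$ and $m=\lceil s^2/x\rceil$. With the probability stated in the theorem,
\begin{equation}\label{eq:rate}
|\Delta_j|\le9c\,\sigma s\sqrt{\frac{v_j(k)\log(e+qx/s^2)}{k}}\qquad\text{for all }j\in J.
\end{equation}
\item Let $c$ be fixed, $m=s^2$ and $s^2\log(e+q/k)=o(k)$. Suppose that $\widehat\sigma/\sigma\to1$ in probability. Along any sequence of designs and constraints, the interval
\begin{equation}\label{eq:ci}
\hb_j^u\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma\sqrt{v_j(k)/n}
\end{equation}
has asymptotic coverage at least $1-\alpha$. If $v_j(k)/v_j(k/2)$ is bounded, then $\sqrt n(\hb_j^u-\beta_j)/(\widehat\sigma\|w_j\|_2)$ converges in distribution to $N(0,1)$.
\end{enumerate}
\end{corollary}

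Interval \eqref{eq:ci} has exactly the length of the normal-theory least squares interval in the worst submodel of size $k$. No factor is paid for not knowing the support. Taxa other than the $j$th may even be exactly collinear.

\subsection{Heavy-tailed errors and outliers}
Lemma \ref{lem:equi} is deterministic, so it also covers shifts that depend on the errors. Consider the larger model
\begin{equation}\label{eq:robust}
Y=Z\beta+\zeta+\epsilon,\qquad C^\top\beta=0,\qquad\|\zeta\|_0\le n_0 .
\end{equation}
The $\epsilon_i$ are independent draws from a fixed symmetric law with variance $\sigma^2\in(0,\infty)$. The vector $\zeta$ may be any function of $Z$, $\beta$ and $\epsilon$.

As in She and Owen (2011), each sample receives its own parameter. Fix an integer $\ell\ge1$. In Sections \ref{sec:sub} and \ref{sec:est}, replace $Z$ by $(Z,I_n)$ and $L$ by $L\times\R^n$. Replace $L_T$ by $L_T\times\R^R$, where $R$ is a set of samples, and $|T|$ by the cost $\ell|T|+|R|$. Denote the resulting $v_j(k)$ by $\bar v_j(k)$. It measures the largest least squares variance that can result from choosing a submodel and deleting samples at total cost at most $k$.

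\begin{theorem}\label{th:robust}
Consider model \eqref{eq:robust} along any sequence of designs and constraints with $k\ge an$ for a constant $a>0$ and $0<\bar v_j(k)<\infty$. Suppose that $\beta$ has size at most $s$ in the original system, where $s\ge1$, and that
$$s\ell+n_0=o(\sqrt n).$$
Apply Algorithm \ref{alg:tilt} to the enlarged system with $\lambda\to\infty$ and $\lambda(s\ell+n_0)=o(\sqrt n)$. Then
$$\sqrt n(\hb_j^u-\beta_j)=w_j^\top\epsilon+o_P\big(\bar v_j(k)^{1/2}\big),$$
where $\|w_j\|_2^2\le\bar v_j(k)$ and $\|w_j\|_\infty^2\le4\bar v_j(k)/k$. If $\widehat\sigma$ is consistent, interval \eqref{eq:ci} with $\bar v_j(k)$ in place of $v_j(k)$ has asymptotic coverage at least $1-\alpha$.
\end{theorem}

\subsection{Random designs}
Suppose now that the rows $\tZ_i$ of $\tZ$ are independent and identically distributed, and independent of $\epsilon$. Let $\Sigma=\E\tZ_1\tZ_1^\top$ be nonsingular on $L$, and let $\Omega$ be its pseudo-inverse.

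\begin{condition}\label{cond}
There are constants $\kappa,\rho>0$ such that $\E\min\{(h^\top\tZ_1)^2,\kappa\}\ge\rho$ for every $h\in L$ with $h^\top\Sigma h=1$.
\end{condition}

This is a small-ball condition. It places no bound on the eigenvalues of $\Sigma$. If the variables $(h^\top\tZ_1)^2$ are uniformly integrable, as they are under the sub-Gaussian condition of SZL, then $\rho$ can be taken arbitrarily close to one. The next lemma follows the method of Lecu\'e and Mendelson (2017).

\begin{lemma}\label{lem:vc}
Assume Condition \ref{cond} and let $0<\eta<\rho$. There is $a=a(\kappa,\eta)>0$ such that, for any given system, with probability at least $1-8e^{-an}$,
$$nh_j^2\le\frac{\Omega_{jj}}{\rho-\eta}\sum_{i\notin R}(h^\top\tZ_i)^2$$
for all $j$, all $h$ with $\size(h)\le an/\log(e+q/n)$, and all $R$ with $|R|\le an$.
\end{lemma}

\begin{corollary}\label{cor:random}
Assume Condition \ref{cond}, take $\eta$ and $a$ as in Lemma \ref{lem:vc}, and put $\ell=\lceil\log(e+q/n)\rceil$. Parts 1 and 2 use the standard system and assume $\|\beta\|_0\le s$ with $s\ge1$.
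\begin{enumerate}
\item In model \eqref{eq:model}, take $k=8\lfloor an/(8\ell)\rfloor$, $c=4$ and $m=\lceil s^2/(3\log p)\rceil$, and suppose that $16s^2\le k$. With probability at least $1-3p^{-2}-8e^{-an}$, all $j$ satisfy $\Var(B_j\mid Z)\le\sigma^2\Omega_{jj}/(\rho-\eta)$ and
$$|\Delta_j|\le K\sigma\sqrt{\Omega_{jj}}\,\frac{s}{\sqrt n}\sqrt{\log\Big(e+\frac pn\Big)\log\Big(e+\frac{p\log p}{s^2}\Big)},$$
where $K$ depends only on $\kappa$, $\rho$ and $\eta$.
\item In model \eqref{eq:robust}, take $k=8\lfloor an/8\rfloor$. Then $\bar v_j(k)\le\Omega_{jj}/(\rho-\eta)$ with probability tending to one, and the interval of Theorem \ref{th:robust} is asymptotically valid whenever
$$s\log(e+p/n)+n_0=o(\sqrt n).$$
\item Use instead a reference system in which $I$ is drawn, independently of the data, with probability $\det(\Pi_{II})$. Then part 2 holds, with $\lambda\to\infty$ slowly enough, whenever
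$$(1+s_C)\log\{e+(p-r)/n\}+n_0=o(\sqrt n),\qquad s_C=\sum_{l:\beta_l\ne0}\Pi_{ll}.$$
\end{enumerate}
\end{corollary}

Under the assumptions of SZL, $\Omega_{jj}$ is bounded and $16s^2\le k$ for large $n$. Part 1 then implies the bound in \eqref{eq:szl}, and it is of smaller order whenever $p\le n^{1+o(1)}$. Part 3, which uses a determinantal measure (Lyons, 2003), shows that constraints can relax the sparsity requirement. For example, if taxa share a coefficient within blocks of size $b$, then $s_C\le\|\beta\|_0/b$.

The coordinates are estimated separately, so $\hb^u$ need not lie in $L$. If this is wanted, $\Pi\hb^u$ has Gaussian part $\Pi B$ and remainder $\Pi\Delta$. Under the first condition of SZL, that $\Pi$ has $\ell_\infty$ operator norm at most $k_0$, the projection multiplies $\|\Delta\|_\infty$ by at most $k_0$.

\subsection{Choice of the tuning parameters}
Only an upper bound $s$ is needed in Corollary \ref{cor:ci}. The choice $m=1$ in Theorem \ref{th:main} uses no such bound and gives a remainder of order $\sigma s\{v_j(k)\log p/k\}^{1/2}$ for all $s<k/8$. The noise level can also be estimated without design conditions.

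\begin{lemma}\label{lem:sigma}
In model \eqref{eq:robust}, or in model \eqref{eq:model} with $n_0=0$, suppose that $\size(\beta)\le s\le q$ and $s\log(eq/s)+n_0\log n=o(n)$. Then
$$\widehat\sigma^2=n^{-1}\min\{\|Y-Zb-z\|_2^2:\size(b)\le s,\ \|z\|_0\le n_0\}$$
satisfies $\widehat\sigma/\sigma\to1$ in probability.
\end{lemma}

To set $\lambda$ in Theorem \ref{th:main}, take $c=4$ and replace $\sigma$ by the smallest power of two that is at least $2\widehat\sigma$. When $\widehat\sigma/\sigma\in[1/2,2]$, this is one of three fixed numbers in $[\sigma,8\sigma)$. The theorem applies to each of them, and a union bound covers the data-driven choice.

\section{A De-biased Estimator Based on Convex Programs}\label{sec:convex}

Algorithm \ref{alg:tilt} searches over subsets. The next procedure runs in polynomial time. Its initial estimate is an $\ell_1$ recovery with optimized contrasts, a construction due to Juditsky and Nemirovski (2011, 2026). What is added here is the link to submodel variances, which gives explicit rates under Condition \ref{cond}. Let $\tilde z_l$ be the $l$th column of $\tZ$, and put $\nu_l=\|\tilde z_l\|_2/\sqrt n$ and $N(b)=\sum_l\nu_l|b_l|$.

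\begin{algorithm}[De-biasing by convex programs]\label{alg:convex}\rm\
\begin{enumerate}
\item For each $j$, minimize $\|w\|_2^2+k\gamma^2$ over $w\in\R^n$ and $\gamma\ge0$, subject to $|\tilde z_l^\top w/\sqrt n-\Pi_{lj}|\le\gamma\nu_l$ for all $l$. Call the minimizing weight $w_j$ and the minimum $\tau_j^2$. Set $\tau_j=\infty$ if the program is infeasible.
\item Let $\check\beta$ minimize $N(b)$ over $b\in L$, subject to $|w_l^\top(Y-Zb)|\le\lambda\|w_l\|_2$ for all $l$ with $\tau_l<\infty$. Set $\check\beta=0$ if there is no such $b$.
\item Return $\hb_j^c=\check\beta_j+w_j^\top(Y-Z\check\beta)/\sqrt n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:convex}
For any $Z$, any $C$ and any integer $k\ge1$, $\tau_j^2\le v_j(k)$, where $v_j$ refers to the projected system. In model \eqref{eq:model}, suppose that $\tau_l<\infty$ on the support of $\beta$ and that
$$s_*=\sum_{l:\beta_l\ne0}\nu_l\tau_l\le\sqrt k/4 .$$
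Take $\lambda=c\sigma\sqrt{\log p}$. With probability at least $1-2p^{1-c^2/2}$, all $j$ with $\tau_j<\infty$ satisfy
$$|\sqrt n(\hb_j^c-\beta_j)-w_j^\top\epsilon|\le8c\,\sigma\tau_js_*\sqrt{(\log p)/k}.$$
\end{theorem}

Under Condition \ref{cond}, take $k=\lfloor an/\log(e+p/n)\rfloor$. Lemma \ref{lem:vc} gives $\tau_l^2\le\Omega_{ll}/(\rho-\eta)$ for all $l$ with probability tending to one, and $\E\nu_l\le\Sigma_{ll}^{1/2}$. By Markov's inequality, the interval $\hb_j^c\pm\Phi^{-1}(1-\alpha/2)\widehat\sigma\tau_j/\sqrt n$ is therefore asymptotically valid if $c>\sqrt2$, $p\to\infty$ and
$$\sqrt{\log p\,\log(e+p/n)}\sum_{l:\beta_l\ne0}\sqrt{\Sigma_{ll}\Omega_{ll}}=o(\sqrt n).$$
Only the variance inflation factors $\Sigma_{ll}\Omega_{ll}$ of the active taxa appear. If the eigenvalues of $\Sigma$ on $L$ lie in $[C_{\min},C_{\max}]$, as in SZL, the sum is at most $(C_{\max}/C_{\min})^{1/2}s_C$.

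\section{Theoretical Evaluation and Comparisons}\label{sec:eval}

\subsection{Optimality of the remainder}
The next result bounds the remainder from below for every estimator and every linear term of bounded variance. The proof embeds the sparse prior of Collier, Comminges and Tsybakov (2017) in a log-contrast model.

\begin{theorem}\label{th:lower}
Let $4\le s\le k$, $V\ge1$ and $n\ge p\ge16Vk$. The log-contrast model has a design with $\max_jv_j(k)\le2$ in the standard system and with the following property. For every estimator $\hb_1$, every $w\in\R^n$ with $\|w\|_2^2\le V$ and every $x>0$, some $s$-sparse $\beta\in L$ satisfies
$$\Prob_\beta\left\{|\sqrt n(\hb_1-\beta_1)-w^\top\epsilon|\ge\frac{\sigma s}{15}\sqrt{\frac{\log(1+px/s^2)}{k}}\right\}\ge\frac{e^{-x}}4 .$$
\end{theorem}

For $16s^2\le k\le p/32$ this matches \eqref{eq:rate} up to constants in $s$, $k$, $p$ and the confidence parameter $x$. It also identifies the threshold. Let $4\le s\le k\le p/32$. A linear expansion with $\|w\|_2^2\le2$ and a remainder that is uniformly $o_P(\sigma)$ exists for all designs with $v_1(k)\le2$ if and only if
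$$s^2\log(p/k)=o(k).$$
Sufficiency is shown in the proof of Corollary \ref{cor:ci}. For necessity, Theorem \ref{th:lower} forces $s^2\log(1+p/s^2)=o(k)$. The left side increases with $s$, so eventually $s^2<k$, and the condition follows. Repeating the last column of the design gives examples with $p>n$ and $v_1(k)\le2$, for which the bound holds with $n$ in place of $p$.

\subsection{Comparison with the constrained de-biased Lasso}
The estimator of SZL starts from the constrained Lasso $\hb^n$, which minimizes $\|Y-\tZ b\|_2^2/(2n)+\lambda\|b\|_1$ over $L$. With $\widehat\Sigma=\tZ^\top\tZ/n$, row $i$ of a matrix $M$ minimizes $\mu^\top\widehat\Sigma\mu$ subject to $\|\widehat\Sigma\mu-\Pi e_i\|_\infty\le\gamma$. The remainder is
$$\Delta^{\rm SZL}=\sqrt n(\Pi M\widehat\Sigma-\Pi)(\beta-\hb^n).$$
The following example shows that this estimator does not have the guarantee of Theorem \ref{th:convex}.

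\begin{proposition}\label{prop}
Let $s\ge6$ be even, let $u\in\{-1,1\}^s$ sum to zero, and put $\Pi_1=I_s-1_s1_s^\top/s$. Consider a subcompositional model whose first group has $s$ taxa. Suppose that $\widehat\Sigma$ is block diagonal with first block $\Pi_1-(s-1)uu^\top/s^2$. Let $\beta=(bu^\top,0)^\top$ and $\gamma s\le1/2$. Then $\nu_j\le1$ and $\tau_j^2\le2$ for all $j\le s$ and all $k$. With probability tending to one as $b\to\infty$,
$$\Delta_j^{\rm SZL}=\gamma u_j(\sigma s\xi-\sqrt n\lambda s^2)\quad\text{for all }j\le s,\qquad\text{where }\xi\sim N(0,1).$$
\end{proposition}

With the tuning of SZL, $\gamma$ and $\lambda/\sigma$ are of order $\sqrt{(\log p)/n}$. This remainder is then of order $\sigma s^2\log p/\sqrt n$, and it diverges once $s\gg n^{1/4}/\sqrt{\log p}$. On the same design, Algorithm \ref{alg:convex} with $k=n$ has a negligible remainder for all $s=o(\sqrt{n/\log p})$.

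\section{Discussion}
This paper has shown that the least squares variances of submodels with about $s^2\log(e+p/s^2)$ taxa are enough to control inference on one coefficient under linear constraints. For a general design, smaller submodels are not enough. The results apply without change to ordinary sparse regression by taking $r=0$.

Several limitations remain. Algorithm \ref{alg:tilt} takes exponential time, and it is not shown here that its guarantee can be reached in polynomial time. Algorithm \ref{alg:convex} has $\log p$ in place of $\log(e+p/s^2)$ and depends on the variance inflation of the active taxa. Theorem \ref{th:lower} concerns the worst design, and particular designs may allow more. Theorem \ref{th:robust} requires symmetric errors, which Voltarelli and Oliveira (2026) do not. Differencing disjoint pairs of samples produces symmetry, at the cost of half of the sample.

\section*{References}
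{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aitchison, J. and Bacon-Shone, J. (1984). Log contrast models for experiments with mixtures. \emph{Biometrika} 71, 323--330.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. \emph{Bernoulli} 28, 713--743.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Rev. Econ. Stud.} 81, 608--650.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann. Statist.} 41, 802--837.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 552--576.

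Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958.

Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19, 175--220.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46, 2593--2622.

Juditsky, A. and Nemirovski, A. (2011). Accuracy guarantees for $\ell_1$-recovery. \emph{IEEE Trans. Inform. Theory} 57, 7818--7839.

Juditsky, A. and Nemirovski, A. (2026). Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182.

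Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19, 881--904.

Lin, W., Shi, P., Feng, R. and Li, H. (2014). Variable selection in regression with compositional covariates. \emph{Biometrika} 101, 785--797.

Lu, J., Shi, P. and Li, H. (2019). Generalized linear models with linear constraints for microbiome compositional data. \emph{Biometrics} 75, 235--244.

Lyons, R. (2003). Determinantal probability measures. \emph{Publ. Math. IH\'ES} 98, 167--212.

Meinshausen, N. (2015). Group bound: confidence intervals for groups of variables in sparse high dimensional regression without assumptions on the design. \emph{J. R. Stat. Soc. B} 77, 923--945.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. \emph{J. Amer. Statist. Assoc.} 106, 626--639.

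Shi, P., Zhang, A. and Li, H. (2016). Regression analysis for microbiome compositional data. \emph{Ann. Appl. Stat.} 10, 1019--1040.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.

Voltarelli, L. and Oliveira, R. I. (2026). Debiasing the lasso under weaker tail assumptions. arXiv:2608.04800.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.
\par}

\section*{Appendix}
Throughout, $\|\cdot\|$ is the Euclidean norm, and the index $j$ is dropped from $v_j,V_j,\delta_j,\phi_j,\psi_j,F_j^\pm$ and $M_j^\pm$ when convenient. The proofs of Lemmas \ref{lem:bias} and \ref{lem:equi} use only that the subspaces increase with $T$ and that $|T|$ is a sum of positive integer costs. Both lemmas therefore hold for the enlarged system of Theorem \ref{th:robust}.

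\bigskip\noindent{\bf Proof of Lemma \ref{lem:bias}.}
The first claim follows from $\|w_j\|^2=v(t_j)$. If $\delta=0$, then $t_j=k/2$. Otherwise, comparing $t_j$ with $k/2$ gives
$$\delta^2(t_j-k/2)\le v(t_j)-v(k/2)\le\delta^2k/4 .$$
In both cases $t_j\le3k/4$.

Let $h\in L_S$ with $|S|=\size(h)\le k/4$, and let $U=T_j\cup S$. Since $t_j+|S|\le k$, the choice of $t_j$ gives
$$V(U)\le v(t_j+|S|)\le v(t_j)+\delta^2|S|.$$
Let $w_U$ be the least squares weight of $U$. By \eqref{eq:ls}, $w_U-w_j$ is orthogonal to $ZL_{T_j}$, which contains $w_j$. Hence $\|w_U-w_j\|^2=V(U)-v(t_j)\le\delta^2|S|$. Finally,
$$\sqrt nh_j-w_j^\top Zh=(w_U-w_j)^\top Zh,$$
and the Cauchy--Schwarz inequality completes the proof. $\square$

\bigskip\noindent{\bf Proof of Lemma \ref{lem:equi}.}
By Lemma \ref{lem:bias},
\begin{equation}\label{eq:phi}
|\phi(h)|\le\sqrt{\size(h)}\,\|Zh\|\qquad\text{if }\size(h)\le k/4 .
\end{equation}
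On each $L_T$ with $|T|\le k/4$, $\phi(h)$ is thus a linear function of $Zh$, so the minima in \eqref{eq:F} are attained. Let $O^\pm(y,h)$ be the objective in \eqref{eq:F}, and put
$$Q^\pm(y,h)=\tfrac12\|y\|^2-O^\pm(y,h)=y^\top Zh\mp\lambda\phi(h)-\tfrac12\|Zh\|^2-2\lambda^2\size(h).$$
Then $M^\pm(y)=\max_{\size(h)\le k/8}Q^\pm(y,h)$ is a maximum of affine functions of $y$. It is convex, and $Zh$ is a subgradient whenever $h$ is a maximizer. Since $Q^+(-y,-h)=Q^-(y,h)$, we have $M^+(-y)=M^-(y)$. Therefore $\psi=(M^--M^+)/(2\lambda)$ is odd.

Let $y\in G_m$. If $t=\size(h)$ lies in $[m,k/4]$, then \eqref{eq:phi} gives
$$Q^\pm(y,h)\le2\lambda\sqrt t\,\|Zh\|-\tfrac12\|Zh\|^2-2\lambda^2t=-\tfrac12\big(\|Zh\|-2\lambda\sqrt t\big)^2\le Q^\pm(y,0).$$
Consequently there are $h^\pm$ with
\begin{equation}\label{eq:interior}
F^\pm(y)=O^\pm(y,h^\pm)=\min_{\size(h)\le k/4}O^\pm(y,h),\qquad\size(h^\pm)<m .
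\end{equation}
Differentiating $Q^\pm(y,\theta h^\pm)$ at $\theta=1$ gives
$$\|Zh^\pm\|^2=y^\top Zh^\pm\mp\lambda\phi(h^\pm)\le2\lambda\sqrt m\,\|Zh^\pm\|.$$
This bounds the subgradients. It follows that $M^\pm$ is $2\lambda\sqrt m$-Lipschitz on $G_m$, which proves part 1.

For part 2, subadditivity gives, for every $h\in L$,
$$|O^\pm(y+Zb,b+h)-O^\pm(y,h)\mp\lambda\phi(b)|=2\lambda^2|\size(b+h)-\size(h)|\le2\lambda^2s .$$
The point $b+h^\pm$ has size at most $s+m\le k/8$, so it is feasible in \eqref{eq:F}. Hence
$$F^\pm(y+Zb)\le F^\pm(y)\pm\lambda\phi(b)+2\lambda^2s.$$
Conversely, every feasible point has the form $b+h$ with $\size(h)\le k/8+s\le k/4$. By \eqref{eq:interior},
$$F^\pm(y+Zb)\ge F^\pm(y)\pm\lambda\phi(b)-2\lambda^2s.$$
Subtracting the bounds for the two signs and dividing by $2\lambda$ proves part 2. $\square$

\bigskip\noindent{\bf Proof of Theorem \ref{th:main}.}
The statements about $B$ follow from Lemma \ref{lem:bias}. We have $\sqrt n\beta_j-w_j^\top Z\beta=\delta_j\phi_j(\beta)$, by definition if $\delta_j>0$ and by Lemma \ref{lem:bias} otherwise. Thus $\Delta_j=\delta_j\{\psi_j(Y)-\phi_j(\beta)\}$. On the event $\epsilon\in G_m$, Lemma \ref{lem:equi} gives
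\begin{equation}\label{eq:key}
|\Delta_j|\le\delta_j\{2\lambda s+|\psi_j(\epsilon)|\}.
\end{equation}

Since $m\le q$, it is enough to check the inequalities defining $G_m$ for $|T|\ge m$. Put $H=\log(eq/m)\ge1$ and $A=c^2/4-2\ge2$. There are at most $e^{Ht}$ sets of size $t\ge m$, and each satisfies $\E\exp\{\|P_T\epsilon\|^2/(4\sigma^2)\}\le2^{t/2}$. Also $mH\ge\log(eq)$. Therefore
$$\Prob(\epsilon\notin G_m)\le\sum_{t\ge m}e^{Ht}2^{t/2}e^{-c^2Ht/4}\le e^{-AHm}\sum_{t\ge1}(\sqrt2/e)^t\le1.1(eq)^{-A}\le q^{-A}.$$

Extend the restriction of $\psi_j$ to $G_m$ to a $2\sqrt m$-Lipschitz function $f$ on $\R^n$, and let $\bar f(y)=\{f(y)-f(-y)\}/2$. The function $\bar f$ is $2\sqrt m$-Lipschitz and $\E\bar f(\epsilon)=0$. It equals $\psi_j$ on $G_m$, because $G_m$ is symmetric and $\psi_j$ is odd. Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.6) gives
$$\Prob\{|\bar f(\epsilon)|>2\sigma\sqrt{2mx}\}\le2e^{-x}.$$
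A union bound over $J$ and substitution in \eqref{eq:key} complete the proof. $\square$

\bigskip\noindent{\bf Proof of Corollary \ref{cor:ci}.}
In part 1, $s+m\le2s^2\le k/8$. Put $H=\log(e+qx/s^2)$, so that $\log(eq/m)\le2H$. If $x\le s^2$, then $mx\le2s^2$. Otherwise $m=1$ and $mx\le3\log q\le3H$. Thus $mx\le3s^2H$, and \eqref{eq:rate} follows from $4(\sqrt2c+\sqrt6)\le9c$.

In part 2, $s^2/k\to0$ and $q>k/2\to\infty$. Moreover,
$$\frac{s^2}{k}\log\frac{eq}{s^2}\le\frac{s^2}{k}\Big\{1+\log\Big(e+\frac qk\Big)+\log\frac{k}{s^2}\Big\}\to0 .$$
Theorem \ref{th:main} with $x\to\infty$ slowly gives $\Delta_j=o_P(\sigma v_j(k)^{1/2})$. Both claims now follow from $v_j(k/2)\le\|w_j\|^2\le v_j(k)$. $\square$

\bigskip\noindent{\bf Proof of Theorem \ref{th:robust}.}
Lemma \ref{lem:bias}, applied to the vector $(0,e_i)$ of size one, gives $\|w_j\|_\infty^2\le\delta^2\le4\bar v_j(k)/k$.

Let $m=\lceil2n\sigma^2/\lambda^2\rceil$. Since $\lambda\to\infty$ and $\lambda^2=o(n)$, for large $n$ we have $s\ell+n_0+m\le k/8$ and $\lambda^2m\le3n\sigma^2$. The event $\|\epsilon\|^2\le2n\sigma^2$ has probability tending to one. On this event, every vector obtained from $\epsilon$ by changing signs lies in $G_m$. The parameter $(\beta,\zeta)$ has size at most $s\ell+n_0$. As in \eqref{eq:key}, whatever the value of $\zeta$,
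$$|\sqrt n(\hb_j^u-\beta_j)-w_j^\top\epsilon|\le\delta\{2\lambda(s\ell+n_0)+|\psi(\epsilon)|\}.$$
It remains to show that $\psi(\epsilon)=o_P(\sqrt n)$.

Condition on $|\epsilon_1|,\dots,|\epsilon_n|$ within the above event, and write $\E'$ for expectation over the independent signs. Let $\epsilon^i$ be $\epsilon$ with its $i$th sign reversed. Since $\psi$ is odd, $\E'\psi(\epsilon)=0$. The Efron--Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives
$$\E'\psi(\epsilon)^2\le\frac14\sum_{i=1}^n\E'\{\psi(\epsilon)-\psi(\epsilon^i)\}^2 .$$
Fix $\theta>0$. If $|\epsilon_i|>\theta\lambda$, apply part 2 of Lemma \ref{lem:equi} and \eqref{eq:phi} with $b=(0,-2\epsilon_ie_i)$. This yields
$$|\psi(\epsilon)-\psi(\epsilon^i)|\le2|\epsilon_i|+2\lambda\le2(1+1/\theta)|\epsilon_i| .$$
For the other indices, let $z$ be a subgradient of $M^\pm$ at $\epsilon$ with $\|z\|\le2\lambda\sqrt m$. Then $M^\pm(\epsilon)-M^\pm(\epsilon^i)\le2\theta\lambda|z_i|$. The pair $(\epsilon,\epsilon^i)$ is exchangeable, so
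$$\sum_{i:|\epsilon_i|\le\theta\lambda}\E'\{M^\pm(\epsilon)-M^\pm(\epsilon^i)\}^2=2\sum_{i:|\epsilon_i|\le\theta\lambda}\E'\{M^\pm(\epsilon)-M^\pm(\epsilon^i)\}_+^2\le32\theta^2\lambda^4m .$$
Since $\psi=(M^--M^+)/(2\lambda)$ and $\lambda^2m\le3n\sigma^2$, these bounds give
$$\frac1n\E'\psi(\epsilon)^2\le24\theta^2\sigma^2+\frac{(1+1/\theta)^2}{n}\sum_{i=1}^n\epsilon_i^2\,1\{|\epsilon_i|>\theta\lambda\}.$$
The expectation of the last term tends to zero because $\lambda\to\infty$. As $\theta$ is arbitrary, $\psi(\epsilon)=o_P(\sqrt n)$.

The vector $w_j/\bar v_j(k)^{1/2}$ has norm at most one, and its largest entry tends to zero. Along any subsequence on which its norm converges, Lindeberg's theorem shows that $w_j^\top\epsilon/\bar v_j(k)^{1/2}$ has a centered normal limit with variance at most $\sigma^2$. The coverage statement follows. $\square$

\bigskip\noindent{\bf Proof of Lemma \ref{lem:vc}.}
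Let $a\le1/2$ and $t=\min\{q,\lfloor an/\log(e+q/n)\rfloor\}$. The case $t=0$ is trivial. Let $\mathcal H$ consist of the sets $\{z:g^\top z>1\}$ with $g\in L_T$ and $|T|=t$. For each $T$ these sets have VC dimension at most $t+1\le2t$. By Sauer's lemma, the shatter coefficient $S_n$ of $\mathcal H$ satisfies
$$\log S_n\le t\log(eq/t)+2t\log(en/t)\le n\{a+3a\log(e/a)\}.$$
Let $P$ be the law of a row and $P_n$ the empirical law. The VC inequality (Devroye, Gy\"orfi and Lugosi, 1996, Theorem 12.5) states that
$$\Prob\Big(\sup_{\mathcal H}|P_n-P|>u\Big)\le8S_ne^{-nu^2/32}.$$
Take $u=\eta/(4\kappa)$. Choose $a$ so that $2a+3a\log(e/a)\le u^2/32$ and $a\kappa\le\eta/2$. The probability is then at most $8e^{-an}$.

Outside this event, let $\size(h)\le t$ and $h^\top\Sigma h=1$. We have $\min\{(h^\top z)^2,\kappa\}=\int_0^\kappa1\{(h^\top z)^2>x\}\,dx$, and each set in the integrand is a disjoint union of two members of $\mathcal H$. Hence
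$$\frac1n\sum_{i\notin R}(h^\top\tZ_i)^2\ge\rho-2\kappa u-a\kappa\ge\rho-\eta .$$
The lemma follows from $h_j^2\le\Omega_{jj}h^\top\Sigma h$ and homogeneity. $\square$

\bigskip\noindent{\bf Proof of Corollary \ref{cor:random}.}
On the event of Lemma \ref{lem:vc}, $v_j(k)$ in part 1 and $\bar v_j(k)$ in parts 2 and 3 are at most $\Omega_{jj}/(\rho-\eta)$. Condition on $Z$. In part 1, $\Delta=0$ if $k\ge2p$, and otherwise \eqref{eq:rate} applies with $x=3\log p$. Part 2 follows from Theorem \ref{th:robust}, which holds along every sequence of designs and hence uniformly in the design. If $\bar v_j(k)=0$, then $\hb_j^u=\beta_j=0$ and coverage is automatic.

For part 3, write $\Pi=UU^\top$, where $U$ has $p-r$ orthonormal columns and rows $u_l^\top$. By the Cauchy--Binet formula, the numbers $\det(\Pi_{II})=\det(U_I)^2$ sum to one, and
$$\Prob(l\notin I)=\det(U^\top U-u_lu_l^\top)=1-\Pi_{ll}.$$
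The selected $U_I$ is invertible, so $I$ defines a reference system, and $\E\size(\beta)=s_C$. Choose integers $s$ with $s/(1+s_C)\to\infty$ and $s\ell=o(\sqrt n)$. By Markov's inequality, $\size(\beta)\le s$ with probability tending to one, and Theorem \ref{th:robust} applies given $I$ and $Z$. $\square$

\bigskip\noindent{\bf Proof of Lemma \ref{lem:sigma}.}
Rescale so that $\sigma=1$. We have
$$\|\epsilon\|^2-\max_E\|P_E\epsilon\|^2\le n\widehat\sigma^2\le\|\epsilon\|^2,$$
where $E$ ranges over the spaces $ZL_T+\R^R$ with $|T|\le2s$ and $|R|\le2n_0$, and $P_E$ is the projection onto $E$. There are $e^{o(n)}$ such spaces, each of dimension $o(n)$. Their unit spheres therefore have $1/2$-nets with $e^{o(n)}$ points in total.

For fixed $K$, let $\epsilon_i'=\epsilon_i1\{|\epsilon_i|\le K\}$, which has mean zero by symmetry. Hoeffding's inequality on the nets gives $\max_E\|P_E\epsilon'\|^2=o_P(n)$. Also $\E\|\epsilon-\epsilon'\|^2/n\to0$ as $K\to\infty$. Thus $\max_E\|P_E\epsilon\|^2=o_P(n)$, and the law of large numbers completes the proof. $\square$

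\bigskip\noindent{\bf Proof of Theorem \ref{th:convex}.}
Put $X=\tZ/\sqrt n$ and suppose that $v=v_j(k)<\infty$. We first show that
\begin{equation}\label{eq:maurey}
(\Pi g)_j^2\le v\{\|Xg\|^2+N(g)^2/k\}\qquad\text{for all }g\in\R^p .
\end{equation}
If $\nu_l=0$, then $v<\infty$ forces $\Pi_{jl}=0$, so $g_l$ affects neither side and can be set to zero. Assume then that $g\ne0$. Following Maurey's argument (Pisier, 1981), let $\bar g$ be the average of $k$ independent vectors, each equal to $N(g)\,\mathrm{sgn}(g_l)e_l/\nu_l$ with probability $\nu_l|g_l|/N(g)$. Then $\bar g$ is $k$-sparse, $\E\bar g=g$, and $\E\|X\bar g\|^2\le\|Xg\|^2+N(g)^2/k$. Since $(\Pi\bar g)_j^2\le v\|X\bar g\|^2$, Jensen's inequality gives \eqref{eq:maurey}.

By the Hahn--Banach theorem, the functional $(Xg,g)\mapsto(\Pi g)_j$ extends to a functional $(y,g)\mapsto w^\top y+d^\top g$ on $\R^n\times\R^p$ whose square is at most $v\{\|y\|^2+N(g)^2/k\}$. Thus $X^\top w+d=\Pi e_j$, and $d_l=0$ when $\nu_l=0$. Computing the dual norm gives $\|w\|^2+k\gamma^2\le v$ with $\gamma=\max_{l:\nu_l>0}|d_l|/\nu_l$. Hence $\tau_j^2\le v$.

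By step 1 of the algorithm, for $h\in L$ and $\tau_l<\infty$,
\begin{equation}\label{eq:balance}
|\sqrt nh_l-w_l^\top Zh|\le\tau_l\sqrt{n/k}\,N(h).
\end{equation}
With probability at least $1-2p^{1-c^2/2}$, $|w_l^\top\epsilon|\le\lambda\|w_l\|$ for all such $l$. Then $\beta$ is feasible in step 2. Let $h=\check\beta-\beta$ and let $S$ be the support of $\beta$. Feasibility of both vectors gives $|w_l^\top Zh|\le2\lambda\tau_l$. The inequality $N(\check\beta)\le N(\beta)$ and \eqref{eq:balance} now give
$$N(h)\le2\sum_{l\in S}\nu_l|h_l|\le2s_*\{2\lambda/\sqrt n+N(h)/\sqrt k\}.$$
Since $s_*\le\sqrt k/4$, it follows that $N(h)\le8\lambda s_*/\sqrt n$. The remainder equals $\sqrt nh_j-w_j^\top Zh$, so \eqref{eq:balance} completes the proof. $\square$

\bigskip\noindent{\bf Proof of Theorem \ref{th:lower}.}
Let $p_1=\lfloor p/2\rfloor-1$, let $d_i=e_{2i+1}-e_{2i+2}$ for $0\le i\le p_1$, and put $u=d_1+\dots+d_{p_1}$. Define $A=I_p+k^{-1/2}d_0u^\top$. Let $Z$ be $\sqrt nA$ followed by $n-p$ zero rows, and regard $\R^p$ as a subspace of $\R^n$.

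For $l\ge3$ we have $h_l=(Ah)_l$. For $j=1,2$ and $h$ supported on a set $T$ with $|T|\le k$,
$$|h_j|\le|(Ah)_j|+k^{-1/2}\sum_{l\in T,\,l\ge3}|(Ah)_l|\le\sqrt2\,\|Ah\| .$$
Hence $v_j(k)\le2$ for all $j$.

Put $g(h)=\sqrt nh_1-w^\top Zh$ and $\widehat g=\sqrt n\hb_1-w^\top Y$. The remainder in the theorem equals $\widehat g-g(\beta)$. For $i\ge1$, the vector $h^i=n^{-1/2}(d_i-2k^{-1/2}d_0)$ lies in $L$ and satisfies
$$Zh^i=d_i,\qquad g(h^i)=-2k^{-1/2}-w^\top d_i .$$
Since $\sum_i(w^\top d_i)^2\le2V$, at most $2Vk\le p/8$ indices have $|w^\top d_i|>k^{-1/2}$. There is therefore a set $D$ of at least $p/4$ indices with $g(h^i)\le-k^{-1/2}$.

Let $t=\lfloor s/2\rfloor-1$, so that $s/5\le t\le s/2$. Draw $S$ uniformly from the $t$-subsets of $D$, and set $\beta_S=b\sum_{i\in S}h^i$, where $b>0$ and $2b^2=\sigma^2\log(1+px/s^2)$. Then $\beta_S$ is $s$-sparse and $g(\beta_S)\le-2\omega$, where $\omega=bt/(2\sqrt k)$.

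Let $\bar P$ be the resulting mixture law of $Y$, let $P_0$ be the law under $\beta=0$, and let $S'$ be an independent copy of $S$. A given set of $i$ indices lies in $S'$ with probability at most $(t/|D|)^i$. Expanding over the subsets of $S$ therefore gives
$$\int\Big(\frac{d\bar P}{dP_0}\Big)^2dP_0=\E\Big(1+\frac{px}{s^2}\Big)^{|S\cap S'|}\le\Big(1+\frac{t\,px}{|D|s^2}\Big)^t\le e^x .$$
Let $E=\{\widehat g\le-\omega\}$. If $\bar P(E)\le1/2$, then under some $\beta_S$ the remainder is at least $\omega$ with probability at least $1/2$. Otherwise the Cauchy--Schwarz inequality gives $P_0(E)\ge e^{-x}/4$, and under $\beta=0$ the remainder is at most $-\omega$ on $E$. Finally, $\omega\ge(\sigma s/15)\{\log(1+px/s^2)/k\}^{1/2}$. $\square$

\bigskip\noindent{\bf Proof of Proposition \ref{prop}.}
The first block $\Sigma_1$ of $\widehat\Sigma$ has pseudo-inverse $\Omega_1=\Pi_1+(s-1)uu^\top/s$. Thus $\Omega_1u=su$, $(\Omega_1)_{jj}<2$ and $(\Sigma_1)_{jj}\le1$. Let $X$ consist of the first $s$ columns of $\tZ/\sqrt n$. The weight $X\Omega_1e_j$ satisfies the constraints in step 1 of Algorithm \ref{alg:convex} with zero tolerance, so $\tau_j^2\le2$.

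The programs of SZL separate over the blocks, so only the first block is considered. The vector
$$\hb^n=bu+\Omega_1(X^\top\epsilon/\sqrt n-\lambda u)$$
sums to zero and has sign vector $u$ with probability tending to one as $b\to\infty$. In that case it satisfies the optimality conditions of the constrained Lasso. It is the unique solution, by strict convexity on the zero-sum subspace.

For row $i$ of $M$, write $d=\Sigma_1\mu-\Pi_1e_i$. The program minimizes the strictly convex function $(\Pi_1e_i+d)^\top\Omega_1(\Pi_1e_i+d)$ over zero-sum $d$ with $\|d\|_\infty\le\gamma$. At $d=-\gamma u_iu$, half of the gradient equals
$$\Pi_1e_i+(1-1/s-\gamma s)u_iu .$$
Its sign vector is $u_iu$, because $1-2/s-\gamma s>0$. This $d$ therefore minimizes the linearized objective over the feasible set, and so it is the solution. Hence $\Pi_1M\Sigma_1-\Pi_1=-\gamma uu^\top$, and
$$\Delta^{\rm SZL}=\sqrt n\,\gamma uu^\top(\hb^n-bu)=\gamma u\,(s\,u^\top X^\top\epsilon-\sqrt n\lambda s^2).$$
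Since $\|Xu\|^2=u^\top\Sigma_1u=1$, the variable $\xi=u^\top X^\top\epsilon/\sigma$ is standard normal. $\square$

\end{document}
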